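# Target assignment under consistent knowledge: $\tilde O(\sqrt n)$ rounds of short randomized broadcasts suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ mobile agents knows only some of $n$ targets, and the agents must reach distinct targets that they know. Smith and Bullo left this problem open under *consistent knowledge*, the assumption that a solution exists. We show that agents within range of each other can find a complete assignment, with high probability, in $O(\sqrt n\log^{11}n)$ rounds. Each agent makes one broadcast of $O(\log n)$ bits per round. We assume that a target position fits in a message, and we do not restrict local computation or memory. To our knowledge, earlier bounds for exact matching in this model were nearly linear. In a known cube, the resulting algorithm takes the time needed to cross the cube plus the time for these rounds. In sparse planar environments this is worst-case optimal among all algorithms, up to a polylogarithmic factor. In contrast, in sparse environments with frequent communication rounds, every algorithm that never vacates an initially occupied target needs $\Omega(n^2/\log n)$ rounds.

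## I. Introduction

Suppose that $n$ robots must occupy $n$ targets in a cube $[0,\ell(n)]^d$, and that they can exchange short messages over distances of at most $r$. Each robot carries its own list of targets, and it may be assigned only to a target on that list. The lists might record different maps, or different equipment. How long does it take to place one robot on every target?

Smith and Bullo [1] studied the case in which every list is complete. Their ETSP Assignment algorithm orders the targets along a common tour. In sparse environments, where $\ell(n)\ge(1+\epsilon)rn^{1/d}$, it takes time $\Theta(n^{(d-1)/d}\ell(n))$, which is optimal within a natural class. Later work treats dense environments and sensing [2], and total distance [3]. The paper [1] also formulates the *consistent knowledge* problem, in which the lists satisfy only Hall's condition. It observes that ETSP Assignment fails there and leaves the problem open. A distributed Hungarian method handles private lists when the network is suitably connected [4].

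An obvious strategy is to meet at one place. What remains is to find a perfect matching when only one side of the graph can speak, at $O(\log n)$ bits per agent per round. This is the model of Dobzinski, Nisan and Oren [5], who obtain a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-2}\log n)$ rounds. Lower bounds of nearly logarithmic order are known [6], [7]. Nisan [8] asks whether a perfect matching can be found in few rounds, and [8], [9] study rounds of demand queries. For the exact problem, publishing every list takes $O(n/\log n)$ rounds once the targets are numbered. We know of no earlier bound of the form $n^{1-\Omega(1)}$.

More is known in models that relax these constraints. Forster and de Vos [10] obtain $\tilde O(\sqrt n)$ broadcast rounds when both ends of every edge know it and can speak. Blikstad et al. [11] use only $O(n\log^2n)$ bits between two parties, but $\tilde O(n)$ rounds. Hoppenworth et al. [12] use $n^{2/3+o(1)}$ streaming passes. These results do not give a sublinear bound here. Our targets are silent, and one agent cannot use another's bandwidth. Even publishing a spanning tree can require one agent to name $\Omega(n)$ targets.

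In Section IV we show that algorithms which keep initially occupied targets occupied, as ETSP Assignment does, need $\Omega(n^2/\log n)$ rounds in sparse environments. As in [1], an agent is assumed there to travel less than $r$ between rounds. Section V contains the main result, a randomized protocol that finds a complete assignment in $\tilde O(\sqrt n)$ rounds when local computation is free. In a sparse square of side $\Theta(\sqrt n)$, the optimal worst-case completion time is therefore $\tilde\Theta(\sqrt n)$.

The protocol has two parts. The first is a cutting-plane method on the vertex cover polytope, as in [11]. We give a potential that increases in proportion to the size of any *matching* of violated constraints, so many agents make progress at once. The second builds a subgraph that preserves short disjoint paths to every subset of a set of terminals, and it spreads each agent's announcements evenly over time. We borrow ball growing [13], sampled terminals [14] and random delays [15]. Sparse subgraphs that preserve flows also appear in [16].

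## II. Background

### A. Notation

The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any fixed $c$. The pointwise maximum and minimum of two vectors are $p\vee p'$ and $p\wedge p'$. We use the theorems of Hall, König and Menger, and standard facts on minimum-cost flows [17].

### B. Linkages

Let $F$ be a digraph with a set $T$ of *terminals*. Each $z\in T$ has an integer *delay* $\delta_z\ge1$. For a node set $X$ and $B\subseteq T$, an *$(X,B)$-linkage* is a family of node-disjoint paths from $X$ to $B$. Single-node paths and the empty family are allowed. The *value* of a linkage at horizon $s$ is
$$\sum_P\bigl(s-|P|-\delta_{\mathrm{end}(P)}\bigr),$$
where $|P|$ counts arcs. Let $f_F^s(X,B)$ be the largest value. It is monotone in $F$ and $X$, and it vanishes for $s\le0$.

This is a minimum-cost flow problem with unit node capacities. The least cost of $j$ paths is an integer and is convex in $j$. Hence $f_F^s(X,B)$ is convex and piecewise linear in $s$, with integer breakpoints.

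Put $\delta_z^B=\delta_z$ on $B$ and $\delta_z^B=\infty$ elsewhere. For integer $s\ge0$, flow duality gives
$$f_F^s(X,B)=\min\bigl\{c_F^B(p):\ p(z)\in\{0,\dots,s\}\text{ for all }z,\ \ p=s\text{ on }X\bigr\},\tag{1}$$
where
$$c_F^B(p)=\sum_z\bigl(p(z)-m_z^B(p)\bigr),\qquad m_z^B(p)=\min\Bigl\{p(z),\ \delta_z^B,\ 1+\min_{zu\in F}p(u)\Bigr\}.$$

For any two labelings $p$ and $p'$,
$$c_F^B(p\vee p')+c_F^T(p\wedge p')\le c_F^B(p)+c_F^T(p').\tag{2}$$
Indeed, $m_z^T(p\wedge p')$ equals the smaller of $m_z^B(p)$ and $m_z^T(p')$, while $m_z^B(p\vee p')$ is at least the larger. Taking $B=T$ shows that $f_F^s(X,T)$ is submodular in $X$. These are forms of Shapley's substitutes and complements inequalities [18].

### C. Set disjointness

Consider pairs $(X,Y)$ of $m$-element subsets of a set of size $4m-1$. Let $\mu_0$ be uniform on disjoint pairs, and let $\mu_1$ be uniform on pairs with $|X\cap Y|=1$.

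**Lemma 2.1 (Razborov [19]).** *There are constants $\alpha,\beta>0$ such that, for large $m$, every product set $\mathcal R=\mathcal A\times\mathcal B$ satisfies $\mu_1(\mathcal R)\ge\alpha\mu_0(\mathcal R)-2^{-\beta m}$.*

## III. Problem formulation

We use the network model of [1]. There are $n$ point agents in $\mathcal E=[0,\ell(n)]^d$, with unique identifiers of $O(\log n)$ bits and speed at most $v$. Communication rounds are at most $t_{\max}$ apart. In each round, every agent may broadcast **one** message of $O(\log n)$ bits, which is heard by all agents within distance $r$. The parameters $d,r,v,t_{\max}$ are fixed.

There is a set $\mathcal Q$ of $n$ distinct targets. Agent $i$ initially knows only its list $\mathcal Q^{[i]}\subseteq\mathcal Q$. Knowledge is *consistent* if
$$\Bigl|\bigcup_{i\in\mathcal K}\mathcal Q^{[i]}\Bigr|\ge|\mathcal K|\quad\text{for every set }\mathcal K\text{ of agents}.$$
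Equivalently, the *knowledge graph*, which joins each agent to the targets on its list, has a perfect matching. The task is to bring each agent permanently to a different target on its initial list.

We assume that a target position fits in one message. Agents know $\mathcal E$, $v$, their own positions and the time, and they may toss coins. They learn about each other only through messages. Completion time counts motion and rounds. Local computation is exact and free and, unlike in [1], memory is not limited to linear size.

**Remark 3.1 (Travel bound).** An agent may start in one corner and know only a target in the opposite corner. Thus every algorithm has worst-case completion time at least $\sqrt d\,\ell(n)/v$.

## IV. Weakly monotonic algorithms with lower bound analysis

### A. The weakly monotonic class

Call an algorithm *weakly monotonic* if the following holds for arbitrary lists, consistent or not. Whenever an agent starts at a target on its list, that target is occupied by some agent at all later times.

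The occupant may change, and all other motion is unrestricted. This is a weak form of the monotonicity studied in [2]. The conflict rule of [1] has this property, because an agent standing on its target yields only to another agent standing there.

### B. Lower bound on task complexity

**Theorem 4.1 (Weakly monotonic algorithms).** *Let $\ell(n)\ge(1+\epsilon)rn^{1/d}$ with $\epsilon>0$ fixed, and let rounds be $t_{\max}<r/v$ apart. For every weakly monotonic algorithm there is $c>0$ with the following property. For all large $n$, some consistent instance is unsolved after $\lfloor cn^2/\log n\rfloor$ rounds with probability at least $c$.*

*Proof.* We use the symmetrization method of [20].

*The instances.* A lattice of spacing $(1+\epsilon/2)r$ has at least $n+m$ sites in $\mathcal E$, for some $m=\Theta(n)$ with $m\le n/6$. Reserve a set $U$ of $4m-1$ sites, and let $Y\subset U$ have $m$ elements. Place the agents as follows.

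- On each site of $U\setminus Y$, place an agent that knows only that site.
- On $n-3m$ fixed sites outside $U$, place *test agents*. Test agent $j$ knows its own site and an $m$-element set $X_j\subset U$.
- At a fixed point off the lattice, place one agent that knows the sites of all test agents.

Choose a test agent $i$ uniformly at random, and write $X=X_i$. For $j\ne i$, draw $X_j$ uniformly and independently from the $m$-element subsets of $U\setminus Y$.

If $X\cap Y=\{y\}$, the instance has $n$ targets and is consistent. Agent $i$ must finish at $y$, since nobody else knows $y$. If $X\cap Y=\emptyset$, call the run *null*. When $(X,Y)\sim\mu_0$, the instance is independent of $i$.

*Short records.* Run the algorithm for $R\le n^2$ rounds. Call an agent *active* if it is off the lattice or within range of another agent. In a null run, $n-1$ agents always stand on the initially occupied sites, which are more than $r$ apart. Hence only $O(1)$ agents are active in each round.

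Mark the first and last rounds, the rounds in which $i$ is active, and the rounds immediately following those. The *record* of $i$ lists, for each marked round:

- the round number and the messages sent and heard by $i$;
- the site of $i$ or, if $i$ is off the lattice, the set of sites within its range.

Two further bits say whether its final position lies in $X$ and whether it lies in $Y$. In an unmarked round, $i$ is isolated and stands where it stood in the previous round, since $vt_{\max}<r$. By Markov's inequality, under $\mu_0$ the record has at most $b=O((1+R/n)\log n)$ bits with probability at least $1/2$.

*Product structure.* Fix $i$ and all coins, including those that generate the other lists from $Y$. Suppose that null runs $(X,Y)$ and $(X',Y')$ have the same record $\tau$. We claim that on $(X,Y')$, agent $i$ behaves as in the first run and all other agents behave as in the second.

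Use induction on the rounds. If $i$ is on the lattice, it occupies the same site in both runs. If it is off the lattice, all other agents are on sites, and the same sites are within its range in both runs. In either case the messages exchanged are those specified by $\tau$. This proves the claim.

Let $\mathcal R_\tau$ be the smallest product set containing the null pairs with record $\tau$. Every pair in it has record $\tau$, so these sets are disjoint. The two final bits of $\tau$ are not both true. Thus the algorithm has not finished on any pair in $\mathcal R_\tau$ with $|X\cap Y|=1$.

Apply Lemma 2.1 to all records of at most $b$ bits, and average over $i$ and the coins. Under $\mu_1$, the probability of not finishing is at least $\alpha/2-2^{b+1-\beta m}$. This exceeds $\alpha/3$ when $R\le cn^2/\log n$, $c$ is small and $n$ is large. ∎

For sparse environments with $\ell(n)=\Theta(n^{1/d})$, ETSP Assignment takes time $O(n)$ under full knowledge. Within this class, partial knowledge therefore costs a factor $\Omega(n/\log n)$.

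## V. The Gather Assignment algorithm

The algorithm has four steps. Put $k=\lceil\sqrt n\,\rceil$, and assume that $n$ is large.

> 1. **Gather.** Move to the center of $\mathcal E$ and wait until time $\sqrt d\,\ell(n)/(2v)$. Announce identifiers, and make $\mathcal Q$ public (Section V-A).
> 2. **Cut.** Find a matching with at least $n-k$ edges (Section V-B).
> 3. **Link.** Repeatedly reduce the number of unmatched agents by at least a third (Section V-C).
> 4. **Disperse.** Move straight to the assigned target.

Once the agents have gathered, everyone hears every message. All agents perform computations on public data in the same way.

### A. Maximal matchings

We use random proposals, as in [5].

**Lemma 5.1 (Maximal matching).** *If each agent selects a subset of its list, a maximal matching of the selected edges can be made public in $O(\log n)$ rounds w.h.p.*

*Proof.* In each round, every unmatched agent names a uniformly random unmatched target from its subset, if there is one. Each named target goes to the proposer with the smallest identifier.

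Let $Z_i$ count the choices of agent $i$, with $Z_i=0$ once it is matched. Condition on the other proposals, and suppose that they name a fraction $x$ of these choices. Agent $i$ stays unmatched with probability at most $x$, and it then has at most $(1-x)Z_i$ choices. So the expectation of $\sum_iZ_i\le n^2$ falls by a factor of at least four in each round. ∎

Apply the lemma to the targets that have not yet been named. By consistency, some matching covers all of them, so a maximal matching covers at least half. After $O(\log n)$ applications, $\mathcal Q$ is public.

### B. The cutting step

Let $V$ be the set of $2n$ agents and targets. The agents maintain a public set $H$ of edges of the knowledge graph, initially empty. Define
$$\mathcal P(H)=\Bigl\{y\in\mathbb R_{>0}^V:\ y_u+y_w>1\text{ for }uw\in H,\quad\sum_{u\in V}y_u\le n-k\Bigr\}.$$

Add a root adjacent to every vertex of $V$. The *slack* $\sigma_e$ of an edge $e=uw\in H$ is $y_u+y_w-1$. The slack of the root edge at $u$ is $y_u$. Give each edge the length $\sqrt{\sigma_e}$, and let $\operatorname{dist}$ be the resulting undirected distance. All distances are at most $\Lambda=2\sqrt n$.

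Let $N_u(t)$ count the vertices within distance $t$ of $u$, including $u$. Let $\rho_1(u)\le\dots\le\rho_{2n}(u)$ be the distances from $u$ to the other vertices. Put
$$a_j=\ln(1+1/j),\qquad L=\sum_{j=1}^{2n}a_j=\ln(2n+1).$$
Our potential is $\Phi_H=\sum_{u\in V}\Phi_H^u$, where
$$\Phi_H^u(y)=\sum_{j=1}^{2n}a_j\ln\frac{\Lambda}{\rho_j(u)}=\int_0^\Lambda\ln N_u(t)\,\frac{dt}{t}.\tag{3}$$
It is continuous and nonnegative, and it tends to infinity when a slack tends to zero. So it has a minimizer whenever $\mathcal P(H)$ is nonempty.

> **Cut.** While $H$ has no matching of size $n-k$:
>
> 1. Compute a minimizer $y$ of $\Phi_H$ on $\mathcal P(H)$.
> 2. Use Lemma 5.1 to find a maximal matching $M$ among the edges $uw$ with $y_u+y_w<1$.
> 3. Add $M$ to $H$.

The next lemma says that every edge of $M$ contributes to the increase in potential, however correlated the constraints are.

**Lemma 5.2 (Gain from a violated matching).** *Let $y$ minimize $\Phi_H$ on $\mathcal P(H)$. Let $M$ be a matching with $y_u+y_w<1$ for all $uw\in M$. Then every $y'\in\mathcal P(H\cup M)$ satisfies*
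$$\Phi_{H\cup M}(y')\ge\Phi_H(y)+\Omega(|M|/L^8).$$

*Proof.* *Step 1: moving from $y$ to $y'$ has a cost.* A *plan* for $u$ consists of an ordering of the other vertices and a simple path from $u$ to each. Its value is $\sum_ja_j\ln(\Lambda/\operatorname{len}P_j)$, where $P_j$ is the $j$th path. The weights $a_j$ strictly decrease. So $\Phi_H^u$ is the largest value of a plan, and optimal plans list shortest paths in order of length.

There are finitely many plans, and each has a smooth value. Among those optimal at $y$, choose one with the largest derivative $g_u$ in the direction $y'-y$. Then $g_u$ is the one-sided derivative of $\Phi_H^u$. Since $y$ is a minimizer and $\mathcal P(H)$ is convex, $\sum_ug_u\ge0$.

Let $P_{uz}$ be the path to $z$ in this plan, and let $j_u(z)$ be its position. Write $b_e$ and $b'_e$ for the edge lengths at $y$ and $y'$. From now on, $\operatorname{len}$, $\operatorname{dist}$ and $N_u$ refer to $H$ and $y$. Set
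$$\theta_{uz}=\frac{\sum_{e\in P_{uz}}|b'_e-b_e|}{\operatorname{len}P_{uz}},\qquad\theta_{uu}=0,\qquad E_u=\sum_{z\ne u}a_{j_u(z)}\theta_{uz}^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{z\ne u}a_{j_u(z)}\theta_{uz}\le\sqrt{LE_u}.\tag{4}$$

The derivative of $b_e$ in the direction $y'-y$ is
$$\frac{b_e'^2-b_e^2}{2b_e}=(b'_e-b_e)+\frac{(b'_e-b_e)^2}{2b_e}.$$
Hence the derivative of $-\ln\operatorname{len}P_{uz}$ is $-x-\xi$. Here $x$ is the relative change in the length of the path from $y$ to $y'$, and
$$\xi=\frac1{\operatorname{len}P_{uz}}\sum_{e\in P_{uz}}\frac{(b'_e-b_e)^2}{2b_e}\ge\frac{\theta_{uz}^2}{2},$$
again by Cauchy–Schwarz. The actual change is $-\ln(1+x)\ge-x$, and $|x|\le\theta_{uz}$. The plan remains available at $y'$, so
$$g_u\le\sqrt{LE_u},\qquad\Delta_u:=\Phi_{H\cup M}^u(y')-\Phi_H^u(y)-g_u\ge E_u/2.\tag{5}$$

The total gain is at least $\sum_u\Delta_u$, and $M$ is a matching. It therefore suffices to prove $\Delta_u+\Delta_w=\Omega(L^{-8})$ for each $uw\in M$. By (5), we may assume that $E_u+E_w\le c_0L^{-8}$ for a small absolute constant $c_0$.

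*Step 2: the new edge is short at $y'$.* Put $\rho=\operatorname{dist}(u,w)$, and let $A_i$ be the ball of radius $i\rho$ about $u$. A ball cannot double in size more than $O(L)$ times. So $|A_{i+2}|\le2|A_i|$ for some positive integer $i=O(L)$.

The ball of radius $(i+1)\rho$ about $w$ contains $A_i$ and lies in $A_{i+2}$. Also $a_j\ge1/(j+1)$. Thus, for $z\in A_i$, a nonzero $\theta_{uz}^2$ has weight at least $1/|A_i|$ in $E_u$, and a nonzero $\theta_{wz}^2$ has weight at least $1/(2|A_i|)$ in $E_w$. Averaging gives a vertex $z\in A_i$ with
$$\theta_{uz}^2+\theta_{wz}^2\le\theta^2,\qquad\text{where }\theta=\sqrt{2c_0}\,L^{-4}.$$

The paths $P_{uz}$ and $P_{wz}$ form a walk $W$ from $u$ to $w$. It satisfies $\operatorname{len}W=O(L\rho)$ and $\sum_{e\in W}|b'_e-b_e|\le\theta\operatorname{len}W$.

Label each agent by its coordinate of $y'-y$, each target by its coordinate of $y-y'$, and the root by zero. Up to sign, the change in the slack of an edge is the difference of the labels at its ends. Since $y_u+y_w<1$, summing along $W$ gives
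$$y'_u+y'_w-1\le\sum_{e\in W}|b_e'^2-b_e^2|\le\theta(2+\theta)(\operatorname{len}W)^2.$$
For small $c_0$, the length of the new edge at $y'$ therefore satisfies
$$b'_{uw}\le\rho/(48L).\tag{6}$$

*Step 3: a short new edge merges balls.* Form a new plan for $u$. Reach each $z$ with $\operatorname{dist}(w,z)\le\rho/3$ by the edge $uw$ followed by $P_{wz}$, and give it the *nominal length* $b'_{uw}+\operatorname{dist}(w,z)$. This is at most $2\rho/3\le\operatorname{dist}(u,z)$. For every other $z$, keep $P_{uz}$, with nominal length $\operatorname{dist}(u,z)$.

Sort the vertices by nominal length. In ties, put rerouted vertices first, in the order of the plan for $w$, and then the others, in the order of the plan for $u$. Each vertex now has a position at least as late as in the plan whose path it uses. The length of its path at $y'$ is at most its nominal length times $1+\theta_{uz}$ or $1+\theta_{wz}$, as appropriate. By (3) and (4),
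$$\Phi_{H\cup M}^u(y')\ge\int_0^\Lambda\ln\tilde N_u(t)\,\frac{dt}{t}-\sqrt{LE_u}-\sqrt{LE_w},\tag{7}$$
where $\tilde N_u(t)$ counts $u$ and the vertices of nominal length at most $t$.

We have $\tilde N_u\ge N_u$ everywhere. Put $\eta=1/(4L)$ and $t^-=t/(1+\eta)$. For $t\in[\rho/6,\rho/3]$, the balls of radius $t$ about $u$ and $w$ are disjoint, and (6) gives $t-b'_{uw}\ge t^-$. Hence
$$\tilde N_u(t)\ge N_u(t)+N_w(t^-)\ge2\sqrt{N_u(t)N_w(t^-)}.$$
The same statements hold with $u$ and $w$ exchanged. Moreover, for $z\in\{u,w\}$,
$$\int_0^\infty\ln\frac{N_z(t)}{N_z(t^-)}\,\frac{dt}{t}=L\ln(1+\eta)\le\frac14.$$
Consequently,
$$\int_0^\Lambda\ln\frac{\tilde N_u(t)\tilde N_w(t)}{N_u(t)N_w(t)}\,\frac{dt}{t}\ge\ln4\cdot\ln2-\frac14>0.7.$$
Together with (5) and (7), this yields
$$\Delta_u+\Delta_w\ge0.7-3\sqrt{LE_u}-3\sqrt{LE_w}\ge\tfrac12.\qquad∎$$

**Lemma 5.3 (Cost of cutting).** *W.h.p., Cut terminates in $O(\sqrt n\log^{11}n)$ rounds.*

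*Proof.* While the loop continues, König's theorem gives a vertex cover $C$ of $H$ with $|C|\le n-k-1$. The vector $\mathbf 1_C+\mathbf 1/(2n)$ lies in $\mathcal P(H)$, and all its slacks are at least $1/(2n)$. Thus the minimizer $y$ exists, and $\Phi_H(y)=O(nL^2)$.

Sum $1-y_u-y_w$ over a perfect matching of the knowledge graph. The sum is at least $k$, and each term is at most one. So at least $k$ of these edges are violated, and the maximal matching $M$ has at least $k/2$ edges.

By Lemma 5.2, every iteration but the last raises the minimum potential by $\Omega(k/L^8)$. There are therefore $O(nL^{10}/k)$ iterations, each of $O(L)$ rounds. ∎

### C. The linking step

Suppose that the current matching leaves $\kappa$ agents unmatched, where $1\le\kappa\le k$. Form a digraph $G$ whose nodes are the matched pairs, the unmatched agents (*sources*) and the unmatched targets (*sinks*). Draw an arc from $z$ to $u\ne z$ if the agent of $z$ has the target of $u$ on its list. The agent of $z$ knows the out-neighborhood $\Gamma(z)$.

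Node-disjoint paths from sources to sinks correspond to disjoint augmenting paths. By consistency, $G$ contains $\kappa$ such paths.

Declare every sink a terminal. Declare each other node a terminal independently with probability $C_0(\log n)/k$, for a large constant $C_0$. Let $T$ be the set of terminals, and put $D=\max\{|T|,k\}$. W.h.p., $D=O(\sqrt n\log n)$. Give the terminals independent uniform delays in $\{1,\dots,D\}$. Announcing these choices takes $O(1)$ rounds, with each unmatched agent also speaking for one sink.

The agents now build a public subgraph of $G$. Let $I_z\subseteq\Gamma(z)$ be the set of out-neighbors announced so far, initially empty. Let $F_s$ be the public subgraph at the start of stage $s$.

> **Link.** For $s=1,\dots,4D$, hold $F_s$ fixed and run the following stage at all nodes $z$ in parallel.
>
> - While some $u\in\Gamma(z)$ satisfies $f_{F_s}^s(I_z\cup\{u\},T)>f_{F_s}^s(I_z,T)$, announce one such $u$ and add it to $I_z$.
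>
> A stage ends with the first silent round. After the last stage, augment the matching along a largest family of disjoint source–sink paths in the public subgraph.

Although the rule uses only the full set $T$, it preserves linkages to every subset of $T$.

**Lemma 5.4 (Linkages are preserved).** *For $1\le s\le4D$, every node set $X$ and every $B\subseteq T$,*
$$f_{F_s}^s(X,B)=f_G^s(X,B).$$

*Proof.* Add an empty stage $0$, for which the claim is trivial. Assume the claim through stage $s$. Write $F=F_{s+1}$, and let $I_z$ denote the out-neighborhoods in $F$.

Let $0\le\lambda\le s$. By submodularity, the set announced by $z$ up to the end of stage $\lambda$ attains the value $f_{F_\lambda}^\lambda(\Gamma(z),T)$. By induction, this value is $f_G^\lambda(\Gamma(z),T)$. Since $F_\lambda\subseteq F\subseteq G$, monotonicity gives
$$f_F^\lambda(I_z,T)=f_F^\lambda(\Gamma(z),T)=f_G^\lambda(\Gamma(z),T).\tag{8}$$

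Among the optimal labelings in (1) for $f_F^{s+1}(X,B)$, choose $p$ with the largest sum of entries. Fix a node $z$, and put
$$\lambda=\min\Bigl\{s,\ \min_{u\in I_z}p(u)\Bigr\}.$$
Let $p'$ be an optimal labeling for $f_F^\lambda(\Gamma(z),T)$. Then $p\wedge p'$ equals $\lambda$ on $I_z$, so (8) implies $c_F^T(p\wedge p')\ge c_F^T(p')$. By (2), $c_F^B(p\vee p')\le c_F^B(p)$. The choice of $p$ now forces $p\ge p'$. In particular, $p\ge\lambda$ on all of $\Gamma(z)$.

Since $p(z)\le s+1$, it follows that adding the unannounced arcs out of $z$ does not change $m_z^B(p)$. This holds for every $z$. Hence
$$f_G^{s+1}(X,B)\le c_G^B(p)=c_F^B(p)=f_F^{s+1}(X,B).$$
The reverse inequality holds because $F\subseteq G$. ∎

The random delays prevent any agent from having much to say in one stage.

**Lemma 5.5 (Stages are short).** *W.h.p., every stage lasts $O(\log n)$ rounds.*

*Proof.* Fix $G$, $T$, a node $z$ and a stage $s$. Write $\varphi(\lambda)=f_G^\lambda(\Gamma(z),T)$. At the start of the stage, (8) gives $f_G^\lambda(I_z,T)=\varphi(\lambda)$ for integers $\lambda\le s-1$. By convexity,
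$$f_G^s(I_z,T)\ge2\varphi(s-1)-\varphi(s-2).$$
By Lemma 5.4, each announcement raises the left side by at least one. So the number of announcements is at most
$$K=\varphi(s)-2\varphi(s-1)+\varphi(s-2).$$

The breakpoints of $\varphi$ are integers. Hence $K$ is the difference between the largest and smallest numbers of paths in an optimal $(\Gamma(z),T)$-linkage at horizon $s-1$. Let $\mathcal L^+$ and $\mathcal L^-$ attain these numbers.

View the two linkages as flows from a super-source to a super-sink. Their difference decomposes into $K$ simple augmenting paths and some cycles in the residual network of $\mathcal L^-$. No piece increases the value, because $\mathcal L^-$ is optimal. The changes in value sum to zero, so each is zero. The $K$ paths enter the super-sink through distinct terminals at which no path of $\mathcal L^-$ ends.

Say that a linkage *uses* a terminal if one of its paths ends there. If $K\ge j$, we have found a set $J$ of $j$ terminals with two properties:

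1. Some optimal linkage uses no terminal of $J$.
2. For each $t\in J$, some optimal linkage uses $t$ and no other terminal of $J$.

We now argue as in the isolation lemma [21]. Fix $J$, and condition on the delays outside $J$. These delays determine the best value $\gamma$ of a linkage that uses no terminal of $J$. They also determine numbers $\gamma_t$ such that the best value of a linkage using $t$, and no other terminal of $J$, is $\gamma_t-\delta_t$.

The two properties force $\delta_t=\gamma_t-\gamma$ for all $t\in J$. This has probability at most $D^{-j}$. Thus
$$\Pr[K\ge j]\le\binom{|T|}{j}D^{-j}\le\frac1{j!}.$$
Take $j=\Theta(\log n)$, and apply a union bound over the $O(n^2)$ pairs $(z,s)$. ∎

**Lemma 5.6 (Progress).** *W.h.p., Link finds at least $\kappa/3$ disjoint augmenting paths.*

*Proof.* Fix $\kappa$ disjoint source–sink paths in $G$ before the terminals are sampled. W.h.p., every $k$ consecutive nodes on these paths include a terminal.

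Let $F$ be the final public subgraph, and let $C$ be a smallest node set meeting all its source–sink paths. Let $Z$ be the set of nodes that can reach a sink in $F-C$. Let $X$ be the complement of $Z$, and put $B=T\cap Z$. Every path from $X$ to $B$ in $F$ meets $C$, so
$$f_F^{4D}(X,B)\le4D|C|.$$

At least $\kappa-|C|$ of the fixed paths avoid $C$. Each of them starts in $X$ and ends in $B$. On each, take the first terminal lying in $Z$. Go back to the preceding terminal, or to the source if there is none. This gives a segment from $X$ to $B$ with at most $k\le D$ arcs. Its value at horizon $4D$ is at least $2D$. The segments are disjoint, so
$$f_G^{4D}(X,B)\ge2D(\kappa-|C|).$$

By Lemma 5.4, the two left sides are equal. Hence $|C|\ge\kappa/3$, and Menger's theorem completes the proof. ∎

### D. Correctness and time complexity

**Theorem 5.7 (Round complexity).** *In the model of Section III, suppose that $n$ agents with consistent knowledge are all within range of each other. With one $O(\log n)$-bit broadcast per agent per round, they can agree on a complete assignment in $O(\sqrt n\log^{11}n)$ rounds w.h.p.*

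*Proof.* Publishing the identifiers and targets takes $O(\log^2n)$ rounds. By Lemma 5.3, Cut leaves at most $k$ agents unmatched within the stated number of rounds. By Lemma 5.6, $O(\log n)$ calls to Link, each with fresh coins, complete the matching. By Lemma 5.5, each call takes $O(D\log n)=O(\sqrt n\log^2n)$ rounds. Agents announce only edges from their own lists, so the assignment is valid. A union bound covers all failure events. ∎

**Theorem 5.8 (Time complexity of Gather Assignment).** *In the model of Section III, for all initial positions and all consistent lists, Gather Assignment finishes w.h.p. by time*
$$\frac{\sqrt d\,\ell(n)}{v}+O\bigl(t_{\max}\sqrt n\log^{11}n\bigr).$$
*Compared with the best worst-case time of any algorithm, this bound is:*

1. *within a factor $1+o(1)$, in every dimension, if $\ell(n)/(\sqrt n\log^{11}n)\to\infty$;*
2. *within a factor $O(\log^{11}n)$ if $d\le2$ and $\ell(n)\ge rn^{1/d}$.*

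*Proof.* The trips to and from the center each take time at most $\sqrt d\,\ell(n)/(2v)$. Theorem 5.7 bounds the time between them. The comparisons follow from Remark 3.1. ∎

For $d\ge2$ and $\ell(n)\ge rn^{1/d}$, this time is $o(n^{(d-1)/d}\ell(n))$. It is thus smaller in order than the worst-case time of ETSP Assignment under full knowledge.

### E. Communication and computation complexity

Each agent sends one message per round and hears at most $n-1$, as in [1]. Storing all messages takes $\tilde O(n^{3/2})$ bits. The local work consists of matching and minimum-cost flow computations, and of minimizing $\Phi_H$. We have treated this minimization as exact, and we claim no bound on its running time.

### F. The case of inconsistent lists

Suppose that the $n$ targets are publicly numbered, but Hall's condition may fail. To test for a matching of size $j$, add $n-j$ dummy targets known to all real agents. Also add $n-j$ dummy agents that know all real targets. Each real agent simulates at most one dummy agent.

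The enlarged instance is consistent exactly when a matching of size $j$ exists. Run the protocol for its allotted number of rounds, and accept if it produces a complete assignment. Binary search on $j$ then finds a maximum matching w.h.p. in $\tilde O(\sqrt n)$ rounds.

## VI. Conclusions

With randomization and free local computation, the consistent knowledge problem can be solved in the time needed to cross the environment, plus $\tilde O(\sqrt n)$ rounds of short broadcasts. In sparse planar environments this is optimal up to logarithmic factors, while weakly monotonic algorithms need nearly quadratically many rounds.

Our lower bound for unrestricted algorithms comes from travel. We have not shown that $\sqrt n$ rounds are necessary once the agents have gathered, so a polynomial gap remains for $d\ge3$ and $\ell(n)=\Theta(n^{1/d})$. It would also be useful to obtain the same round bound deterministically, with linear memory, or for minimum-cost assignments.
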